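# Optimality conditions for the minimization of a quadratic with many dependent quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a global minimizer of a quadratic under two quadratic constraints with independent gradients, the Hessian of the Lagrangian has at most one negative eigenvalue. We ask whether larger systems can behave equally well. Consider $m$ linearly independent quadratic equations whose homogenizations generate a prime ideal of codimension $r$ and have Jacobian rank $r$ at every nonzero real zero. At a global minimizer with quadratic growth, some multiplier gives a Hessian with at most $r(r+1)/2-m$ negative eigenvalues. Every value of this bound is attained. The bound $r-p$ also holds if the resolution of the ideal is linear for $p$ steps, $1\le p\le r$. As an application, every nonnegative biquadratic form in $3+3$ variables is a sum of squares minus one square.

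**Key words.** quadratic constraint, global minimizer, Lagrange multiplier, inertia, quadratic deficiency, sums of squares

**AMS subject classifications.** 90C20, 90C46, 14P05

## 1. Introduction

We study the problem

$$\min\{q(x): c_1(x)=\dots=c_m(x)=0,\ x\in\mathbb R^n\},\tag{1.1}$$

where $q,c_1,\dots,c_m$ are quadratic functions with Hessians $Q,C_1,\dots,C_m$. A multiplier at a feasible point $x^*$ is a vector $\lambda\in\mathbb R^m$ with

$$\nabla q(x^*)+\sum_i\lambda_i\nabla c_i(x^*)=0.\tag{1.2}$$

The Hessian of the Lagrangian is $H(\lambda)=Q+\sum_i\lambda_iC_i$.

For one constraint, Moré [12] showed under mild conditions that some $H(\lambda)$ is positive semidefinite at a global minimizer. For two inequality constraints with independent gradients, at most one eigenvalue is negative. This was proved by Yuan [15] for convex constraints and by Peng and Yuan [13] for general ones. Homogeneous versions appear in [13] and in Chen and Yuan [6]. Agrachev and Lerario [1] relate the solvability of larger systems to the inertia of linear combinations, through conditions that involve the number of forms.

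These results suggest that each further constraint costs a negative eigenvalue. But many systems, such as the minors of a rank one matrix, have far more equations than independent gradients. Can the theorem of Peng and Yuan hold for them, and what does its bound of one really count?

Let $\hat c_i(x,t)=2t^2c_i(x/t)$. Let $X\subset\mathbb C^{n+1}$ be the common zero set of these forms, and let $r$ be its codimension. Our results on (1.1) use two assumptions.

**(A1)** The forms $\hat c_1,\dots,\hat c_m$ are linearly independent and generate a prime ideal of $\mathbb C[x,t]$.

**(A2)** Their Jacobian has rank $r$ at every nonzero real point of $X$.

We say that $q$ has *quadratic growth* at a feasible point $x^*$ if, for some $\kappa>0$,

$$q(x)\ge q(x^*)+\kappa\|x-x^*\|^2\quad\text{for all feasible }x.\tag{1.3}$$

The usual second order condition allows $r$ negative eigenvalues. We prove that under (A1), (A2) and (1.3), some multiplier leaves at most

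$$\varepsilon=\binom{r+1}{2}-m\tag{1.4}$$

of them. Thus, for a given Jacobian rank, more constraints give a *smaller* bound. The case $m=r=1$ gives zero and the case $m=r=2$ gives one. The bound is again one for five constraints of rank three, and for nine constraints of rank four.

The number $\varepsilon$ is known as the quadratic deficiency of $X$ [5], [16]. The closest earlier result is the theorem of Blekherman, Smith and Velasco [5]: all quadratic forms nonnegative on the real points of $X$ are sums of squares on $X$ exactly when $\varepsilon=0$. For $\varepsilon>0$, the deficiency has been related to dimensions of faces of the two cones of forms [3]. We know of no earlier bound on the number of negative squares in terms of $\varepsilon$.

The proof combines two known devices. One is to subtract squares until a zero appears, as in Choi and Lam [8]. The other is to project a variety from one of its points, as in [4] and [10]. The work lies in controlling the singular points that projection creates, and in the last step, where the projected variety need not be defined by quadrics.

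Section 2 collects known results. Section 3 treats the homogeneous problem and gives two applications. In section 4 we prove the bound (1.4) and a second bound in terms of linear syzygies, examine what remains without (1.3), and show that (1.4) is sharp. Section 5 has some closing remarks.

## 2. Some known results

We write $A[z]=z^TAz$. A *cone* will mean an irreducible algebraic cone $X\subset\mathbb C^N$ that lies in no hyperplane. Let $r$ be its codimension and $\mathcal C=\mathcal C(X)$ the space of symmetric matrices whose forms vanish on $X$. Put
$$\varepsilon(X)=\binom{r+1}2-\dim\mathcal C.$$
We have $\dim\mathcal Cz\le r$ for all $z\in X$, and we call $z$ *regular* if equality holds. Regular points are smooth. They form a Zariski open subset of $X$, possibly empty. "General" means outside a proper subvariety.

The cone is *real* if it is defined by real polynomials. We then write $X_{\mathbb R}=X\cap\mathbb R^N$, and members of $\mathcal C$ are taken to be real, except in Lemmas 3.3 and 3.4. The smooth real points form a manifold of dimension $N-r$, in which every proper subvariety of $X$ has measure zero. In particular, every nonempty open set of smooth real points is Zariski dense.

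**THEOREM 2.1** (Castelnuovo, del Pezzo, Bertini; see [5, Lemma 3.1] and [9]). *Let $Y$ be a cone of codimension $e\ge1$. Then $\deg Y\ge e+1$ and $\varepsilon(Y)\ge0$, and equality in either implies equality in both. In that case the ideal of $Y$ is generated by quadrics, and the ring $\mathbb C[Y]$ is normal. Moreover $Y=W\oplus Y_0$, where $W$ is the common kernel of $\mathcal C(Y)$ and $Y_0$ is the intersection of $Y$ with any complement of $W$. The cone $Y_0$ is smooth away from the origin, and either it is a quadric hypersurface or $\dim Y_0\le e+2$.*

**THEOREM 2.2** (see [11, Exercise II.6.5]). *If $f$ is a quadratic form of rank at least five, then $\mathbb C[z]/(f)$ is a unique factorization domain.*

**THEOREM 2.3** (see [5]). *Let $X$ be a real cone with $X_{\mathbb R}$ Zariski dense. The set of matrices $A$ such that $A+C$ is positive semidefinite for some $C\in\mathcal C$ is closed. It contains every $A$ that is nonnegative on $X_{\mathbb R}$ if and only if $\varepsilon(X)=0$.*

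A cone has *property $N_{2,p}$* if its ideal is generated by quadrics and the first $p-1$ syzygy matrices in the minimal free resolution of the ideal have linear entries. Thus (A1) implies $N_{2,1}$.

**THEOREM 2.4** (see Han and Kwak [10]). *If a cone has property $N_{2,p}$ with $p\ge2$, then the closure of its projection from a smooth nonzero point of the cone has property $N_{2,p-1}$.*

## 3. Positivity and matrix pencils

Projection does not preserve smoothness, so we work with a wider class. A real cone $X$ is *admissible* if $X_{\mathbb R}\setminus\{0\}$ is nonempty and is a finite union of smooth submanifolds of $\mathbb R^N$, in each of which the singular points of $X$ have measure zero. These submanifolds may overlap.

A real symmetric matrix $A$ *grows quadratically* at a nonzero $z^*\in X_{\mathbb R}$ if, for some $\kappa>0$,

$$A[z^*]=0,\qquad A[z]\ge\kappa\operatorname{dist}(z,\mathbb Rz^*)^2\quad\forall z\in X_{\mathbb R}.\tag{3.1}$$

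**LEMMA 3.1.** *Let $X$ be admissible and have a regular point. Suppose $B[z]>0$ on $X_{\mathbb R}\setminus\{0\}$. Then there are a regular point $z^*\in X_{\mathbb R}$ and a positive semidefinite $S$ such that $S[z^*]>0$ and $B-S$ grows quadratically at $z^*$.*

*Proof.* Choose $\kappa>0$ so that $P=B-\kappa I$ is still positive on $X_{\mathbb R}\setminus\{0\}$. For $v\ne0$, the function $P[z]-2v^Tz$ attains its minimum $-\theta$ on $X_{\mathbb R}$. We have $\theta>0$ because $X_{\mathbb R}$ spans $\mathbb R^N$.

If a minimizer $z$ lies on a submanifold $M\subset X_{\mathbb R}$, then $v=Pz+\nu$ with $\nu$ normal to $M$ at $z$. The map $(z,\nu)\mapsto Pz+\nu$ is smooth on the normal bundle of $M$, which has dimension $N$. It therefore sends the part of the bundle over a null subset of $M$ to a null set.

Apply this to the singular points in each manifold from the definition of admissibility. Apply it also to the nonregular points in the manifold of smooth real points. It follows that, for almost every $v$, every minimizer is regular. Fix such a $v$ and a minimizer $z^*$.

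The minimum along a line $\mathbb Rz\subset X_{\mathbb R}$ is $-(v^Tz)^2/P[z]$. Hence $(v^Tz)^2\le\theta P[z]$ on $X_{\mathbb R}$, with equality at $z^*$. Take
$$S=\theta^{-1}vv^T+\kappa z^*z^{*T}/\|z^*\|^2.\qquad\square$$

Now let $X$ be admissible with $r\ge1$, and fix a regular point $z^*\in X_{\mathbb R}$. Let $V'$ be the orthogonal complement of $z^*$ and $\Pi$ the orthogonal projection onto $V'$. Let $X'$ be the Zariski closure of $\Pi X$. It is a real cone in the complexification of $V'$, and $\mathcal C(X')$ is identified with
$$\mathcal C'=\{C\in\mathcal C:Cz^*=0\}.$$

Choose a basis $G_1,\dots,G_r$ of a complement of $\mathcal C'$ in $\mathcal C$. For $y\in V'$ put $a_i(y)=2y^TG_iz^*$ and $b_i(y)=G_i[y]$. Then

$$G_i[y+\xi z^*]=\xi a_i(y)+b_i(y),\qquad C[y+\xi z^*]=C[y]\quad(C\in\mathcal C').\tag{3.2}$$

The linear forms $a_i$ are independent, and we extend them by $a_i(z)=a_i(\Pi z)$. Define

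$$E=\{y\in V':a(y)=0\},\qquad g_{ij}=a_ib_j-a_jb_i.\tag{3.3}$$

Thus $\dim E=N-1-r$. Let $Z'$ be the common complex zero set of the cubics $g_{ij}$ and the forms in $\mathcal C'$.

**LEMMA 3.2.** *The cone $X'$ is an irreducible component of $Z'$. It has codimension $r-1$, is admissible, and satisfies $\varepsilon(X')=\varepsilon(X)$. The set $X'_{\mathbb R}$ contains $E$ and is the Euclidean closure of $\Pi X_{\mathbb R}$.*

*Proof.* Let $Z$ be the complex zero set of $\mathcal C$. Near $z^*$, the equations $G_i[z]=0$ define a manifold of dimension $N-r$, which must coincide there with both $X$ and $Z$. So $X$ is the only component of $Z$ through $z^*$.

By (3.2), $\Pi$ maps $Z\cap\{a\ne0\}$ isomorphically onto $Z'\cap\{a\ne0\}$. Where $a_i\ne0$, the inverse is
$$y\mapsto y-\frac{b_i(y)}{a_i(y)}\,z^*.$$
Since $a$ does not vanish identically on $X$, the cone $X'$ is a component of $Z'$, and we obtain an isomorphism defined over $\mathbb R$,

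$$X\cap\{a\ne0\}\cong X'\cap\{a\ne0\}.\tag{3.4}$$

Hence $X'$ has codimension $r-1$. As $\dim\mathcal C'=\dim\mathcal C-r$, the deficiencies agree.

The tangent space of $X_{\mathbb R}$ at $z^*$ is $E\oplus\mathbb Rz^*$. Each $y\in E$ is therefore the limit of $\Pi z(\tau)/\tau$, as $\tau\to0$, for a curve $z(\tau)$ in $X_{\mathbb R}$ through $z^*$. Together with (3.4), this proves the last assertion.

It remains to prove admissibility. Through (3.4), the manifolds covering $X_{\mathbb R}\setminus\{0\}$ give suitable manifolds covering $X'_{\mathbb R}\setminus E$. We add the manifold $E\setminus\{0\}$.

The map $b$ is not identically zero on $E$. Otherwise, by (3.2), the complexification of $E\oplus\mathbb Rz^*$ would lie in $Z$ and so would equal $X$, which lies in no hyperplane. Thus almost every $y\in E$ has $b_i(y)\ne0$ for some $i$. At such a point, the $r-1$ differentials
$$dg_{ij}=b_j(y)a_i-b_i(y)a_j\qquad(j\ne i)$$
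are independent. So $y$ is a smooth point of $X'$. $\square$

The cone $X'$ may have no regular point. The next three lemmas deal with this case. The first is a standard count, and the second is related to [4, Theorem 1.5], which concerns Cohen–Macaulay varieties. We shall use the following consequence of the fact that a cone $X$ spans its space:

$$\mathcal D\ne0\ \Longrightarrow\ x^T\mathcal Dx'\ne0\quad\text{for general }x,x'\in X.\tag{3.5}$$

Here $\mathcal D$ is any space of symmetric matrices.

**LEMMA 3.3.** *Suppose $\dim\mathcal Dz\le h$ for all $z$ in a cone $X$. Let $x_1,\dots,x_h\in X$ be general, and let $\mathcal D_l$ consist of the members of $\mathcal D$ that annihilate $x_1,\dots,x_l$. Then for $0\le l\le h$ we have $\dim\mathcal D_lz\le h-l$ on $X$, and*
$$\dim\mathcal D-\binom{h+1}2\le\dim\mathcal D_l-\binom{h-l+1}2\le0.$$

*Proof.* We may assume $\mathcal D\ne0$. Passing to $\mathcal D_1$ lowers the dimension by at most $h$. Every vector of $\mathcal D_1z$ is orthogonal to $x_1$. By (3.5), for general $z$ some vector of $\mathcal Dz$ is not. Hence $\dim\mathcal D_1z\le h-1$ for general $z$, and so for all $z\in X$.

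Repeating this step shows that the middle expression is nondecreasing in $l$. It is zero for $l=h$, because $\mathcal D_h$ annihilates $X$. $\square$

**LEMMA 3.4.** *Let $X$ be a cone of codimension $k\ge2$ with no regular point, and suppose $\dim\mathcal C(X)=\binom k2$. Then $\mathcal C(X)$ generates the ideal of a cone $Y\supset X$ of codimension $k-1$, and $\varepsilon(Y)=0$.*

*Proof.* Choose general $x_1,\dots,x_{k-1}\in X$. Write $z=y+\sum_i\xi_ix_i$, with $y$ in a complement of their span. For $J\subset\{1,\dots,k-1\}$, let $\mathcal C_J$ consist of the members of $\mathcal C(X)$ that annihilate $x_i$ for all $i\notin J$. Lemma 3.3, with $h=k-1$, gives
$$\dim\mathcal C_J=\binom{|J|+1}2,\qquad\dim\mathcal C_Jz\le|J|\quad(z\in X).$$

So $\mathcal C_{\{i\}}$ is spanned by a form $F_i=\xi_i\alpha_i(y)+\beta_i(y)$, where $\alpha_i$ is a nonzero linear form. The space $\mathcal C_{\{i,j\}}$ does not depend on $x_i$ or $x_j$. By (3.5), it contains a form $F_{ij}$ in which $\xi_i\xi_j$ occurs. The forms $F_i$ and $F_{ij}$ are independent, so they are a basis of $\mathcal C(X)$.

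Let $Y$ be the closure of the graph $\xi_i=-\beta_i(y)/\alpha_i(y)$, $1\le i\le k-1$. It is a cone of codimension $k-1$ containing $X$. By Theorem 2.1, it suffices to show that each $F_{ij}$ vanishes on $Y$.

Let $X_{ij}$ be the closure of the image of $X$ in the space of $(y,\xi_i,\xi_j)$. Projecting a nonlinear variety from a general point of itself preserves its dimension, so $X_{ij}$ has codimension three. The quadrics vanishing on it are spanned by $F_i,F_j,F_{ij}$. Hence $\deg X_{ij}\ge5$ by Theorem 2.1.

These three forms have dependent gradients along $X_{ij}$. Suppose $X_{ij}$ were a component of their zero set. On a general projective 3-space, they would then have at least five isolated zeros, each of multiplicity at least two. This exceeds the Bézout bound of eight.

So $X_{ij}$ lies in a component of codimension at most two. The product $\alpha_i\alpha_j$ does not vanish identically on that component, which must therefore be the closure of the graph of $(-\beta_i/\alpha_i,-\beta_j/\alpha_j)$. Thus $F_{ij}$ vanishes on $Y$. $\square$

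In the next two lemmas we return to the setting of Lemma 3.2.

**LEMMA 3.5.** *Let $k=r-1\ge1$. Suppose that $X'$ has no regular point and $\dim\mathcal C'=\binom k2$. If $A$ is positive on $X'_{\mathbb R}\setminus\{0\}$, then some $A+C$ with $C\in\mathcal C'$ has at least $N-1-k$ positive eigenvalues on $V'$.*

*Proof.* If $k=1$, then $X'$ is a hypersurface lying on no quadric. By Lemma 3.2 it is the cubic $g_{12}=0$. Every real two-dimensional subspace contains a nonzero zero of this cubic. So $A$ has at most one nonpositive eigenvalue on $V'$.

Let $k\ge2$, and let $Y\supset X'$ be the cone given by Lemma 3.4. It is real, since its ideal is generated by $\mathcal C'$. We first show that

$$\text{the ideal of }X'\text{ in }\mathbb C[Y]\text{ is not principal.}\tag{3.6}$$

A generator $F$ would be homogeneous of degree at least three. So $g_{ij}=\gamma_{ij}F$ in $\mathbb C[Y]$, with constants $\gamma_{ij}$. For distinct $i,j,l$, the identity $a_lg_{ij}+a_ig_{jl}+a_jg_{li}=0$ gives
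$$\gamma_{ij}a_l+\gamma_{jl}a_i+\gamma_{li}a_j=0.$$
Since $r\ge3$ and the $a_i$ are independent, all $\gamma_{ij}$ vanish. Then $Y\subset Z'$, contrary to Lemma 3.2. This proves (3.6).

Let $W\subset V'$ be the common kernel of $\mathcal C'$. We claim that $W\subset X'$. Suppose $w\in W\setminus X'$. Then $\mathbb C[Y]=R[\zeta]$, where $\zeta$ is a coordinate along $w$ and $R$ is a normal domain. A form that vanishes on $X'$ and equals one at $w$ is monic in $\zeta$. So $\mathbb C[X']$ is finite over the image of $R$, and $R$ embeds in it because their dimensions agree. By normality, the minimal polynomial of $\zeta$ over the fraction field of $R$ has coefficients in $R$. It generates the ideal of $X'$, contrary to (3.6).

Hence $A$ is positive definite on $W$. Let $V_0$ be the $A$-orthogonal complement of $W$ in $V'$, and let $Y_0$ be the corresponding cone of Theorem 2.1. Write $\dim Y_0=d+1$, so that $d\ge1$ and $\dim V_0=d+k$. If $d>k$, then $Y$ is a quadric of rank at least five, which Theorem 2.2 and (3.6) exclude. So $d\le k$.

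Every $A+C$ is block diagonal on $W\oplus V_0$ and agrees with $A$ on $W$. Since $\dim W+d=N-1-k$, it suffices to produce $d$ positive eigenvalues on $V_0$. For $d=1$, a large multiple of a nonzero member of $\mathcal C'$, with a suitable sign, does this.

For $d\ge2$ we have $\dim(E\cap V_0)\ge d-1\ge1$. As $E\subset X'_{\mathbb R}$, the form $A$ is positive at a nonzero real point of $Y_0$. That point is smooth, so the real points of $Y_0$ where $A$ is positive are Zariski dense. Choose $k$ general such points $y_1,\dots,y_k$.

Apply Lemma 3.3 on $Y_0$ with $h=k-1$ and $l=k-2$, and then (3.5). For each $i<j$ we obtain $C_{ij}\in\mathcal C'$ that annihilates the other $k-2$ points and has $y_i^TC_{ij}y_j\ne0$. It can be taken real because the points are real. A combination $C$ of these matrices makes the Gram matrix $(y_i^T(A+C)y_j)$ diagonal, with entries $A[y_i]>0$. This gives $k\ge d$ positive eigenvalues. $\square$

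For the bound in terms of syzygies we need a different last step.

**LEMMA 3.6.** *Suppose that $X_{\mathbb R}$ is the whole real zero set of $\mathcal C$. If $Az^*=0$ and (3.1) holds, then some $A+C$ with $C\in\mathcal C'$ has at least $N-r$ positive eigenvalues.*

*Proof.* Let $D_1,\dots,D_l$ be a basis of $\mathcal C'$. By Lemma 3.2, the forms $D_j$ vanish on $E$, and $A$ is positive definite there. For a unit vector $e\in\mathbb R^r$ put $L_e=\{y\in V':a(y)=e\}$. On this translate of $E$, the function $A[y]$ is strictly convex and the functions $D_j[y]$ are affine. Consider the system

$$y\in L_e,\qquad D_1[y]=\dots=D_l[y]=0,\qquad A[y]\le0.\tag{3.7}$$

Suppose that (3.7) has no solution for some $e$. Then $A+C$ is positive on $L_e$ for some $C\in\mathcal C'$. Indeed, if the equations are consistent, take the multipliers for minimizing $A[y]$ subject to them. If they are inconsistent, some member of $\mathcal C'$ equals one on $L_e$, and we take a large multiple of it. By homogeneity, $A+C$ is positive definite on $\{y\in V':a(y)\in\mathbb Re\}$, which has dimension $N-r$.

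Now suppose that (3.7) is solvable for every $e$. For $\rho>0$, let $\sigma_\rho(e)$ be the unique minimizer on $L_e$ of the strictly convex quadratic
$$A[y]+\rho\sum_jD_j[y]^2.$$
The map $\sigma_\rho$ is continuous and odd. The minimum value is at most zero. So $\sigma_\rho(e)$ lies in the compact set
$$K=\{y\in V':\|a(y)\|=1,\ A[y]\le0\},$$
and $D_j[\sigma_\rho(e)]\to0$ uniformly as $\rho\to\infty$.

For each $\rho$ there is an $e$ with $b(\sigma_\rho(e))\in\mathbb Re$. This is trivial for $r=1$. If it failed for $r\ge2$, the normalized component of $b(\sigma_\rho(e))$ orthogonal to $e$ would be an even self-map of the unit sphere, homotopic to the identity. But even maps have even degree.

Passing to a limit gives $y\in K$ with all $D_j[y]=0$ and $b(y)=-\xi a(y)$ for some real $\xi$. By (3.2), the point $z=y+\xi z^*$ lies in $X_{\mathbb R}$. Since $y\ne0$ and $A[z]\le0$, this contradicts (3.1). $\square$

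We can now prove the main result of this section.

**THEOREM 3.7.** *Let $X\subset\mathbb C^N$ be an admissible cone of codimension $r\ge1$ that has a regular point. Let $s=\varepsilon(X)$, or let $s=r-p$, where $X$ has property $N_{2,p}$ and $1\le p\le r$.*

(a) *If $A$ grows quadratically at a regular point $z^*\in X_{\mathbb R}$, there is $C\in\mathcal C$ such that $(A+C)z^*=0$ and $A+C$ has at least $N-1-s$ positive eigenvalues.*

(b) *If $B$ is positive on $X_{\mathbb R}\setminus\{0\}$, there is $C\in\mathcal C$ such that $B+C$ has at least $N-s$ positive eigenvalues.*

*Proof.* We may assume $s<N$. First we show that (a) implies (b) for the same cone. Write $B=A+S$ as in Lemma 3.1 and take $C$ from (a). Then $A+C$ is positive definite on a subspace $L$ of dimension $N-1-s$. On $L\oplus\mathbb Rz^*$ it is positive semidefinite with kernel $\mathbb Rz^*$. Adding $S$ makes it positive definite there.

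We prove (a) by induction on $r$. Near $z^*$, the set $X_{\mathbb R}$ is a manifold with normal space $\mathcal Cz^*$, and $z^*$ minimizes $A[z]$ on it. After adding a member of $\mathcal C$ to $A$, we may thus assume $Az^*=0$. Then $A[z]=A[\Pi z]$. By (3.1) and Lemma 3.2,

$$A[y]\ge\kappa\|y\|^2\quad\forall y\in X'_{\mathbb R}.\tag{3.8}$$

We need $C\in\mathcal C'$ such that $A+C$ has $N-1-s$ positive eigenvalues on $V'$. If $r=1$, then $X'_{\mathbb R}=V'$ and $C=0$ works. Let $r\ge2$.

Suppose $s=\varepsilon(X)$. If $s\ge r$, take $C=0$, since $A$ is positive definite on $E$. If $X'$ has a regular point, apply (b) to $X'$, which is admissible and has the same deficiency. In the remaining case put $k=r-1$. Then $s\le k$, so
$$\dim\mathcal C'=\binom{k+1}2-s\ge\binom k2.$$
Lemma 3.3 with $h=k-1$ forces equality. Hence $s=k$, and Lemma 3.5 applies.

Suppose $s=r-p$. If $p=1$, use Lemma 3.6. If $p\ge2$, then $X'$ has property $N_{2,p-1}$ by Theorem 2.4. In particular, its smooth points are regular. Apply (b) to $X'$, noting that $(r-1)-(p-1)=s$. $\square$

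Part (b) says that a positive form is, on $X$, a sum of squares minus at most $s$ squares. A regular point is needed. For $N\ge3$, the quartic $z_1^4+\dots+z_{N-1}^4=z_N^4$ has $\mathcal C=0$ and $\varepsilon=1$. Yet $Nz_N^2-z_1^2-\dots-z_{N-1}^2$ is positive at its nonzero real points.

**COROLLARY 3.8.** *In Theorem 3.7, suppose that every nonzero member of $\mathcal C$ has more than $s$ negative eigenvalues. If $B$ is nonnegative on $X_{\mathbb R}$, then some $B+C$ with $C\in\mathcal C$ has at most $s$ negative eigenvalues.*

*Proof.* Apply (b) to $B+I/j$ to obtain $C^{(j)}$. The matrices with at most $s$ negative eigenvalues form a closed set invariant under positive scaling. If $C^{(j)}$ were unbounded, a limit point of $C^{(j)}/\|C^{(j)}\|$ would contradict the hypothesis. So a subsequence converges, and its limit is the required $C$. $\square$

*Example 1.* The $3\times3$ matrices of rank at most one form a cone of codimension four, smooth away from the origin. Its ideal is generated by nine minors, so $\varepsilon=1$. A nonzero combination of the minors restricts to a nonzero multiple of the determinant on some $2\times2$ block. It therefore has at least two negative eigenvalues.

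By Corollary 3.8, *for every nonnegative biquadratic form $f$ on $\mathbb R^3\times\mathbb R^3$, there is a bilinear form $g$ such that $f+g^2$ is a sum of squares of bilinear forms.* Choi's example [7] shows that $g$ cannot always be zero.

*Example 2.* The decomposable vectors in $\Lambda^2\mathbb C^5$ form a cone of codimension three, smooth away from the origin. Here $\mathcal C$ is the five-dimensional space of 4-forms, so $\varepsilon=1$. Every nonzero 4-form on $\mathbb R^5$ is decomposable and has three negative eigenvalues on $\Lambda^2\mathbb R^5$.

Hence *if an algebraic curvature operator $R$ in dimension five has nonnegative sectional curvature, then $R+\omega$ has at most one negative eigenvalue for some 4-form $\omega$.* In dimension four, Thorpe [14] showed that no negative eigenvalue is needed. This fails in dimension five; see Zoltek [17] and [2].

## 4. Optimality conditions

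We return to problem (1.1). In Theorems 4.1 and 4.2, $s$ denotes either $\varepsilon$, or $r-p$ for a $p\in\{1,\dots,r\}$ such that $X$ has property $N_{2,p}$. Under (A1), the choice $s=\min\{\varepsilon,r-1\}$ is always available.

**THEOREM 4.1.** *Assume* (A1) *and* (A2), *and let $x^*$ be a feasible point satisfying (1.3). Then there is a multiplier $\lambda$ at $x^*$ such that $H(\lambda)$ has at least $n-s$ positive eigenvalues.*

*Proof.* Let $\hat C_i$ be the matrix of $\hat c_i$. By (A1), $X$ is a real cone, the $\hat C_i$ are a basis of $\mathcal C(X)$, and $\varepsilon(X)=\varepsilon$. By (A2), $X$ is admissible and $z^*=(x^*,1)$ is regular.

Define $A$ by $A[(x,t)]=2t^2(q(x/t)-q(x^*))$. For $z=(x,t)\in X_{\mathbb R}$ with $t\ne0$, condition (1.3) gives
$$A[z]\ge2\kappa\|x-tx^*\|^2\ge2\kappa\operatorname{dist}(z,\mathbb Rz^*)^2.$$
Such points are dense in $X_{\mathbb R}$, because all nonzero real points are smooth. So $A$ grows quadratically at $z^*$.

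Theorem 3.7(a) gives a matrix $A+\sum_i\lambda_i\hat C_i$ that annihilates $z^*$ and has at least $n-s$ positive eigenvalues. The first $n$ rows of the equation $(A+\sum_i\lambda_i\hat C_i)z^*=0$ are (1.2). The hyperplane $t=0$ is complementary to $z^*$, and the restriction of the matrix to it is $H(\lambda)$. So $H(\lambda)$ has the same number of positive eigenvalues. $\square$

Without quadratic growth we have the following.

**THEOREM 4.2.** *Assume* (A1) *and* (A2), *and let $x^*$ be any global minimizer of (1.1). For every $\eta>0$ there is a multiplier $\lambda$ such that $H(\lambda)+\eta I$ has at least $n-s$ positive eigenvalues. Suppose also that*

$$\mu\ne0,\ \ \sum_i\mu_i\nabla c_i(x^*)=0\ \Longrightarrow\ \sum_i\mu_iC_i\text{ has more than }s\text{ negative eigenvalues}.\tag{4.1}$$

*Then $H(\lambda)$ has at most $s$ negative eigenvalues for some multiplier $\lambda$.*

*Proof.* Apply Theorem 4.1 to $q(x)+\frac\eta2\|x-x^*\|^2$, which has the same multipliers at $x^*$. This gives multipliers $\lambda^\eta$ as in the first assertion.

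Let $\eta\to0$. If $\|\lambda^\eta\|\to\infty$ along a sequence, then a limit point $\mu$ of $\lambda^\eta/\|\lambda^\eta\|$ violates (4.1). So $\lambda^\eta$ has a limit point, and this is the required multiplier. $\square$

Condition (4.1) is vacuous when the gradients are independent. For $m=r=2$ we therefore obtain the conclusion of [13, Theorem 4.3], for equality constraints satisfying (A1) and (A2).

We now show that the bound (1.4) cannot be lowered.

**THEOREM 4.3.** (a) *For every integer $\varepsilon\ge1$, there is a problem with deficiency $\varepsilon$ and $r=\varepsilon+1$, satisfying* (A1), (A2) *and (1.3), in which $H(\lambda)$ has at least $\varepsilon$ negative eigenvalues for every multiplier at $x^*$.*

(b) *Let $x^*$ be a feasible point of any system satisfying* (A1) *and* (A2) *with $\varepsilon\ge1$. Then there is an objective satisfying (1.3) for which $H(\lambda)$ has a negative eigenvalue for every multiplier at $x^*$.*

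*Proof.* We use the notation of Lemma 3.2, with $z^*=(x^*,1)$. Suppose that $Az^*=0$ and that $A$ is positive on $X'_{\mathbb R}\setminus\{0\}$. Put $q(x)=\frac12A[(x,1)]$. Since $\Pi(x,1)=\Pi(x-x^*,0)$ and $\Pi$ is injective on the hyperplane $t=0$, condition (1.3) holds. The Hessians $H(\lambda)$ at multipliers are exactly the restrictions to $t=0$ of the matrices $A+C$ with $C\in\mathcal C'$.

For (b), apply Theorem 2.3 to $X'$. It gives a form $A_0$ on $V'$, nonnegative on $X'_{\mathbb R}$, such that $A_0+\mathcal C'$ contains no positive semidefinite matrix. By closedness, the same holds for $A_0+\kappa I$ with $\kappa>0$ small. Take $A=\Pi(A_0+\kappa I)\Pi$.

For (a), let $z=(u,v)\in\mathbb R^r\times\mathbb R^r$, with $t=v_1$ as the homogenizing variable. Take the forms

$$u_iv_j-u_jv_i\quad(i<j),\qquad h=\sum_{j=1}^r(u_j^2-jv_j^2).\tag{4.2}$$

The minors generate the ideal of the cone $Y=\{(\alpha w,\beta w)\}$ over $\mathbb P^1\times\mathbb P^{r-1}$, whose coordinate ring is normal. On $Y$ we have $h=\sum_j(\alpha^2-j\beta^2)w_j^2$.

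At a singular point of this divisor, $(\alpha^2-j\beta^2)w_j=0$ for all $j$, so exactly one $w_j$ is nonzero. The derivatives in $\alpha$ and $\beta$ then give $\alpha=\beta=0$, which is impossible. So the divisor is smooth. It is ample, hence connected, and hence irreducible. Principal ideals in a normal domain have no embedded primes, so (4.2) generates a prime ideal. Thus (A1) and (A2) hold, with codimension $r$ and deficiency
$$\binom{r+1}2-\binom r2-1=r-1.$$

Let $z^*=(e_1,e_1)$ and $P=\{(u,0):u_1=0\}\subset V'$. Take a nonzero $y=(u,0)\in P$. The derivative of $u_1v_j-u_jv_1$ at $z^*$ along $y$ is $-u_j$, so $a(y)\ne0$. If $y\in X'$, then (3.4) gives $y+\xi z^*\in X$ for some real $\xi$. The minors force $\xi=0$, and then $h=\|u\|^2\ne0$. Hence $P\cap X'_{\mathbb R}=\{0\}$.

For large $\rho$, the form
$$A[z]=\rho\operatorname{dist}(\Pi z,P)^2-\|\Pi z\|^2$$
is therefore positive on $X'_{\mathbb R}\setminus\{0\}$, and $Az^*=0$.

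Among the forms (4.2), only $h$ has a nonzero $u_1$-derivative at $z^*$. So every $C\in\mathcal C'$ is a combination of minors, and vanishes on $P$. Since $P$ lies in the hyperplane $t=0$, every $H(\lambda)$ is negative definite on $P$. Finally, $\dim P=r-1=\varepsilon$. $\square$

## 5. Discussion

Among problems satisfying (A1), (A2) and (1.3) with a given deficiency $\varepsilon$, the worst number of negative eigenvalues left by the best multiplier is exactly $\varepsilon$. In this sense the bound of Peng and Yuan counts the one equation by which two constraints fall short of the maximum of three in codimension two. Every such system of deficiency one obeys the same bound, and attains it at every feasible point for a suitable objective. Theorem 4.3(a) also shows that the bound $r-1$ is attained for each $r\ge2$.

Our regularity assumptions are global, so for two constraints they are stronger than those of [13]. Inequalities are covered only when the system obtained with squared slack variables satisfies (A1) and (A2). We do not know whether (4.1) can be dropped from Theorem 4.2, nor whether $r-p$ is attained for every $p$ with $1<p<r-1$.
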